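# Lossless Tree-Field Integrators: From Graham–Pollak to Kernels That Count Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-field integration multiplies a field on a weighted tree by the matrix $[f(\mathrm{dist}(u,v))]$. We determine **all** continuous functions $f$ for which this operation is invertible on every weighted tree. Up to a scalar, they are (a) the non-constant completely monotone functions, (b) the non-constant Bernstein functions, (c) the nonnegative differences of a growing exponential and a completely monotone function, and (d) an exceptional family $\mu e^{\lambda x}+\lambda e^{-\mu x}$ with $\lambda,\mu>0$. A function of the last form qualifies exactly when $\mu\neq\lambda$ and $\mu/\lambda\le r_*$, for an explicit constant $r_*\approx1.796$. The exceptional matrices have unboundedly many eigenvalues of both signs, and their inertia counts the leaves or the branch vertices of the tree. As a consequence, whenever integration can be undone on every tree, it can be undone to high accuracy in **polylog-linear** time.

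## 1 Introduction

Let $\mathcal T$ be a tree with $N\ge2$ vertices and positive edge weights, and let $f:[0,\infty)\to\mathbb R$ be continuous. The *$f$-distance matrix* $\mathbf M_f^{\mathcal T}=[f(\mathrm{dist}(u,v))]$ acts on a field $\mathbf X$ by

$$\mathbf M_f^{\mathcal T}\mathbf X[u]=\sum_{v}f(\mathrm{dist}(u,v))\,\mathbf X[v].$$

Choromanski et al. (2024) call this operation *tree-field integration*. Their fast tree-field integrators (FTFIs) perform it in polylog-linear time for a large class of functions $f$, which makes $f$ a design choice that can even be learned.

We ask which choices of $f$ lose no information: **for which $f$ can $\mathbf X$ be recovered from its integral on every weighted tree?** The question bears on three uses of $f$-distance matrices.

1. **Interpolation:** an interpolant $\sum_v\mathbf X[v]f(\mathrm{dist}(\cdot,v))$ exists for all vertex data exactly when $\mathbf M_f^{\mathcal T}$ is nonsingular.
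2. **Integration as a layer:** a singular matrix makes some distinct inputs indistinguishable to later layers.
3. **Spectral features:** eigenvalues of $\mathbf M_f^{\mathcal T}$ are used to classify graphs. If the matrix is never singular, their signs do not depend on the edge weights.

Failure occurs for functions used in practice. Take $f(x)=1/(1+x^2)$, from the family that Choromanski et al. (2024) use on meshes, and the unweighted star with 16 leaves. The field equal to $1$ on the leaves and $-8$ at the center integrates to zero.

Our contributions are as follows.

1. We give a **complete classification** of the continuous functions that never fail, with no assumption on smoothness or on the signs of the eigenvalues (Sec. 3).
2. We find an **exceptional family** whose matrices are always nonsingular although their inertia depends on the shape of the tree, and we determine its exact parameter range (Sec. 3.2.1).
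3. We show that every function in the classification admits **polylog-linear inversion**. For the exceptional family, inversion is exact and takes linear time (Sec. 4.1).

## 2 Related work

Work on tree-field integration has concentrated on the speed of the forward map (Choromanski et al., 2022, 2024; Roy et al., 2026). We use the pivot decomposition behind FTFIs, and its cross matrices $[f(x_i+y_j)]$, to count eigenvalues.

**Particular functions on trees:** Graham and Pollak (1971) proved that the distance matrix of a tree is nonsingular, and Bapat et al. (2005) treated weighted trees. Determinants and inverses for exponential and $q$-distances are due to Bapat et al. (2006) and Yan and Yeh (2007). Choudhury and Khare (2019) unify these formulas. The closest precedent for our exceptional family is $f(x)=x^2$. On unweighted trees, its inertia is governed by the numbers of leaves and of degree-two vertices (Bapat and Sivasubramanian, 2016). That matrix, however, is singular on every path with at least four vertices.

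**Classes of functions:** Tree metrics are squared Euclidean distances. Hence the arguments of Schoenberg (1938) and Micchelli (1986) give nonsingularity for completely monotone and Bernstein functions; see also Anderes et al. (2020). The matrices $[e^{\lambda\,\mathrm{dist}}]$ have one positive eigenvalue, which underlies the embeddings of trees in hyperbolic space of Burger et al. (2005). Baker et al. (2026) treat a zero-diagonal variant, and Belton et al. (2026) classify the entrywise maps preserving hyperbolic Gram matrices. These results concern matrices that are definite or have a single positive eigenvalue. The sufficiency of our types I–III below follows from the same ideas, and we do not claim it as new. The converse and types IV–V are, to our knowledge, new.

## 3 Lossless Tree-Field Integrators

We state the classification in Sec. 3.1, verify the listed functions in Sec. 3.2, and exclude all others in Sec. 3.3.

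### 3.1 Preliminaries and the classification

We write $n_+$ and $n_-$ for the numbers of positive and negative eigenvalues of a symmetric matrix. Neither number can decrease under a sufficiently small perturbation. Both are constant along a path of nonsingular matrices. Tensor fields are handled coordinatewise, so we work with scalar fields.

A function is *completely monotone* if it equals $\int_{[0,\infty)}e^{-tx}\,d\rho(t)$ for a finite measure $\rho\ge0$, possibly zero. It is a *Bernstein function* if it equals

$$c+\int_{[0,\infty)}\frac{1-e^{-tx}}{t}\,d\sigma(t),\qquad c\ge0,\quad \sigma\ge0,\quad\int\frac{d\sigma(t)}{1+t}<\infty .$$

Here and below, such integrands are extended to $t=0$ by continuity.

**Definition 3.1 (lossless functions).** A continuous $f:[0,\infty)\to\mathbb R$ is *lossless* if $\mathbf M_f^{\mathcal T}$ is nonsingular for every weighted tree with at least two vertices.

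Let $\gamma(z)=z(3\cosh z-2\sqrt2)/\sinh z$, and let $r_*$ be the largest $r>1$ such that

$$\gamma(ra)-\gamma(a)\le(r+1)\,a\qquad\text{for all }a>0. \tag{1}$$

We show in Sec. 3.2.1 that $r_*$ exists and that $7/5\le r_*<2$. Numerical evaluation gives $r_*\approx1.796$; no proof uses this value.

**Theorem 3.2 (classification).** *A continuous function is lossless if and only if a nonzero multiple of it appears in the following table. The last column refers to the function as listed.*

| Type | Function | $n_+(\mathbf M_f^{\mathcal T})$ |
|---|---|---|
| I | non-constant, completely monotone | $N$ |
| II | non-constant, Bernstein | $1$ |
| III | $e^{\lambda x}-h(x)$ with $\lambda>0$, $h$ completely monotone, $h(0)\le1$ | $1$ |
| IV | $\mu e^{\lambda x}+\lambda e^{-\mu x}$ with $0<\mu<\lambda$ | $1+\#\{v:\deg v\ge2\}$ |
| V | $\mu e^{\lambda x}+\lambda e^{-\mu x}$ with $0<\lambda<\mu\le r_*\lambda$ | $1+\#\{v:\deg v\ge3\}$ |

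For example, $e^{2x}+2e^{-x}$ is lossless, and on a tree with $\ell$ leaves its matrix has exactly $\ell-1$ negative eigenvalues. The function $3e^{2x}+2e^{-3x}$ is also lossless, but $2e^{x}+e^{-2x}$ is not.

### 3.2 The listed functions are lossless

Let $\mathbf E_t=[e^{t\,\mathrm{dist}(u,v)}]$, and let $\mathbf D$ be the diagonal matrix of degrees. For an edge $e$ of weight $w_e$, a subscript $e$ places a $2\times2$ block in the rows and columns of its endpoints. The next lemma is known (Bapat et al., 2006; Choudhury and Khare, 2019).

**Lemma 3.3 (exponentials).** *Root $\mathcal T$ at $p$, and let $w_v$ be the weight of the edge from $v$ to its parent. Put $y_v=\sum_u e^{t\,\mathrm{dist}(u,v)}x_u$, summed over $v$ and its descendants. The map $x\mapsto y$ is invertible, and for $t\ne0$,*

$$x^\top\mathbf E_tx=y_p^2+\sum_{v\ne p}(1-e^{2tw_v})\,y_v^2, \tag{2}$$

$$2\mathbf E_t^{-1}=2\mathbf I-\mathbf D-\sum_e\frac1{\sinh tw_e}\begin{pmatrix}\cosh tw_e&-1\\-1&\cosh tw_e\end{pmatrix}_{\!e}. \tag{3}$$

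*Proof.* On the right of Eq. 2, the coefficient of $x_ux_{u'}$ telescopes along the path from the lowest common ancestor of $u,u'$ to $p$. It equals $e^{t\,\mathrm{dist}(u,u')}$. The inverse map is $x_v=y_v-\sum_u e^{tw_u}y_u$, summed over the children of $v$. Hence

$$z^\top\mathbf E_t^{-1}z=z_p^2+\sum_{v\ne p}\frac{(z_v-e^{tw_v}z_{\mathrm{parent}(v)})^2}{1-e^{2tw_v}},$$

which expands to Eq. 3. ∎

In particular, $\mathbf E_t\succ0$ for $t<0$, and $n_+(\mathbf E_t)=1$ for $t>0$. From now on we write $\mathbf M=\mathbf M_f^{\mathcal T}$.

**Type I:** We have $\mathbf M=\int\mathbf E_{-t}\,d\rho(t)\succ0$, because $\mathbf E_0\succeq0$ and $\rho$ has mass on $(0,\infty)$.

**Type II:** On the hyperplane $\mathbf 1^\perp$, the form $(\mathbf E_0-\mathbf E_{-t})/t$ is negative definite for $t>0$. By Eq. 2, so is its limit $-2\sum_{v\ne p}w_vy_v^2$ at $t=0$. Thus $n_-(\mathbf M)\ge N-1$. The remaining eigenvalue is positive, since $\mathbf 1^\top\mathbf M\mathbf 1>0$.

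**Type III:** We have $\mathbf M\preceq\mathbf E_\lambda$, and $\mathbf E_\lambda$ is negative definite on the hyperplane $y_p=0$. Again $\mathbf 1^\top\mathbf M\mathbf 1>0$.

#### 3.2.1 The exceptional family

Let $f(x)=\mu e^{\lambda x}+\lambda e^{-\mu x}$ with $\lambda,\mu>0$, and put $\Lambda=\lambda+\mu$. By Eq. 3,

$$\mathbf M=\tfrac12\mathbf E_\lambda\mathbf Q\mathbf E_{-\mu},\qquad 
\mathbf Q=2\lambda\mathbf E_\lambda^{-1}+2\mu\mathbf E_{-\mu}^{-1}=\Lambda(2\mathbf I-\mathbf D)+\sum_e\begin{pmatrix}A(w_e)&B(w_e)\\B(w_e)&A(w_e)\end{pmatrix}_{\!e}, \tag{4}$$

where

$$A(a)=\mu\coth\mu a-\lambda\coth\lambda a,\qquad B(a)=\frac{\lambda}{\sinh\lambda a}-\frac{\mu}{\sinh\mu a}.$$

So $\mathbf M$ is nonsingular exactly when $\mathbf Q$ is. In that case,

$$n_+(\mathbf M)=1+n_-(\mathbf Q). \tag{5}$$

To see this, put $\mathbf U=\mu\mathbf E_\lambda$ and $\mathbf V=\lambda\mathbf E_{-\mu}$. The form $\mathbf U\oplus\mathbf V$ has $N+1$ positive eigenvalues. It restricts to $\mathbf M$ on $\{(z,z)\}$, and to $\mathbf Q/(2\lambda\mu)$ on $\{(\mathbf U^{-1}z,-\mathbf V^{-1}z)\}$, which is the orthogonal complement for this form.

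The eigenvalues of an edge block are

$$A+B=\mu\tanh\tfrac{\mu a}2-\lambda\tanh\tfrac{\lambda a}2,\qquad A-B=\mu\coth\tfrac{\mu a}2-\lambda\coth\tfrac{\lambda a}2. \tag{6}$$

Both increase with $\mu$, decrease with $\lambda$, and have the sign of $\mu-\lambda$. Since $0<(z\coth z)'<1$ for $z>0$, we have $|A|<|\mu-\lambda|$ when $\mu\neq\lambda$. Finally, $(A,B)\to(0,0)$ as $a\to0$, and $(A,B)\to(\mu-\lambda,0)$ as $a\to\infty$.

For $\mu>\lambda$ we need a single diagonal bound on all edge blocks. Its proof is in Appendix A.1.

**Lemma 3.4 (edge inequality).** *Let $\mu>\lambda$. The function $G=3A+2\sqrt2B$ attains a maximum $G_*$ on $(0,\infty)$, and $3(\mu-\lambda)<G_*<6(\mu-\lambda)$. There are $\alpha>\beta>0$ with $\alpha+2\beta=G_*$ such that, for all $a>0$,*

$$A(a)<\beta\qquad\text{and}\qquad\begin{pmatrix}A(a)&B(a)\\B(a)&A(a)\end{pmatrix}\preceq\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix}.$$

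**Lemma 3.5 (exceptional range).** *The function $\mu e^{\lambda x}+\lambda e^{-\mu x}$ is lossless exactly when it has type IV or V. Its inertia is then as in Theorem 3.2.*

*Proof.* A form that is positive definite on one subspace and negative definite on a complementary one is nonsingular, with inertia given by their dimensions. We distinguish four cases.

**$\mu=\lambda$:** Here $\mathbf Q=\Lambda(2\mathbf I-\mathbf D)$, which is singular on the three-vertex path.

**$\mu<\lambda$:** For $N=2$, use $f(a)>f(0)>0$. For $N\ge3$, the restriction of $\mathbf Q$ to the leaves is diagonal, with entries $\Lambda+A(w_e)>0$. Its restriction to the other vertices is negative definite, because all edge blocks are. Now apply Eq. 5.

**$\mu>\lambda$ and $G_*\le\Lambda$:** The edge blocks are positive definite, so $\mathbf Q$ is positive definite on the vertices of degree at most two. Let $x\ne0$ be supported on the remaining vertices. Root the tree at a leaf, and bound each edge term by $\alpha x_{\rm child}^2+\beta x_{\rm parent}^2$. In the resulting upper bound for $x^\top\mathbf Qx$, a vertex of degree $d\ge3$ has coefficient

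$$\Lambda(2-d)+\alpha+(d-1)\beta=(G_*-\Lambda)-(d-3)(\Lambda-\beta)\le0 .$$

Let $v$ be a vertex of the support closest to the root. Its parent edge $e$ contributes $A(w_e)x_v^2<\alpha x_v^2$, so $x^\top\mathbf Qx<0$. Again apply Eq. 5.

**$\mu>\lambda$ and $G_*>\Lambda$:** Fix $a$ with $G(a)>\Lambda$. Let $\mathcal T_0$ be the complete binary tree with $n$ levels and all weights $a$, and let $\mathbf{Adj}$ be its adjacency matrix. The vector equal to $2^{-j/2}$ on level $j$ has Rayleigh quotient $2\sqrt2(n-1)/n$ for $\mathbf{Adj}$. So for large $n$,

$$\mathbf Q_0=(3A(a)-\Lambda)\mathbf I+B(a)\,\mathbf{Adj}$$

has a positive eigenvalue. Attach $\ell$ new leaves so that every vertex of $\mathcal T_0$ has degree three.

As the new weights tend to infinity, $\mathbf Q$ tends to a block-diagonal matrix. It is positive definite on the new leaves and at least $\mathbf Q_0$ on $\mathcal T_0$. Thus $n_+(\mathbf Q)>\ell$ for some weights. As all weights tend to zero, $\mathbf Q$ tends to $\Lambda(2\mathbf I-\mathbf D)$, which is nonsingular with $n_+=\ell$. Some intermediate weights therefore make $\mathbf Q$ singular.

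It remains to identify the condition $G_*\le\Lambda$. Since $G(a)=(\gamma(\mu a)-\gamma(\lambda a))/a$, it is Eq. 1 with $r=\mu/\lambda$, a closed condition on $r$. The function $G$ is a positive combination of $A+B$ and $A-B$, so by Eq. 6 it increases with $r$ when $\Lambda$ is fixed. By Lemma 3.4, the condition holds for $r\le7/5$ and fails for $r\ge2$. It therefore holds exactly on $(1,r_*]$. ∎

### 3.3 No other function is lossless

Let $f$ be lossless. The two-vertex trees give $f(a)\ne\pm f(0)$ for $a>0$. After replacing $f$ by $-f$ if necessary, we may write

$$f=c+\phi,\qquad c=f(0),\qquad \phi>0\text{ on }(0,\infty).$$

If $c<0$, continuity also gives $f<-c$, so $f$ is bounded.

The weightings of a fixed tree form a connected set. Hence **$n_+(\mathbf M)$ depends only on the shape of the tree**. We will compute it for different weightings of the same shape.

A *branch* $\mathcal S$ is a weighted tree with a distinguished leaf $p$, the pivot. Put $d_u=\mathrm{dist}(u,p)$ and

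$$\mathbf R_{\mathcal S}=\big[f(d_u+d_v)-f(\mathrm{dist}(u,v))\big]_{u,v\ne p}.$$

**Lemma 3.6 (repeated branches).** *Let $\mathcal T$ consist of $k_i\geq1$ copies of $\mathcal S_i$, for $i=1,\dots,m$, glued at their pivots. Let $\mathbf C=[f(d_u+d_v)]$ be indexed by $p$ and one copy of each $\mathcal S_i\setminus\{p\}$. Then $\mathbf M$ is congruent to the direct sum of*

$$\mathbf C-\Big(0\oplus\bigoplus_i\tfrac1{k_i}\mathbf R_{\mathcal S_i}\Big) \tag{7}$$

*and $k_i-1$ copies of $-\mathbf R_{\mathcal S_i}$ for each $i$.*

*Proof.* Vertices in different branches are at distance $d_u+d_v$. So $\mathbf M$ equals $[f(d_u+d_v)]$ minus one diagonal block $\mathbf R_{\mathcal S_i}$ per branch. Fields that agree on all copies of each $\mathcal S_i$, parameterized by their sums over the copies, give Eq. 7. Fields that vanish at $p$ and sum to zero over the copies give the other blocks. These two subspaces are complementary and $\mathbf M$-orthogonal. ∎

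Gluing two copies shows that every $\mathbf R_{\mathcal S}$ is nonsingular. Its inertia therefore also depends only on the shape.

Let $\mathbf H(b_1,\dots,b_m)=[f(b_i+b_j)]$, and let $\kappa$ be the supremum of $n_+(\mathbf H(b_1,\dots,b_m))$ over all finite lists of nonnegative numbers. For the star with $k$ edges of weight $a$, Eq. 7 is

$$\mathbf S_k(a)=\begin{pmatrix}c&f(a)\\f(a)&f(2a)-\phi(2a)/k\end{pmatrix},\qquad
\det\mathbf S_k(a)=c\Big[\big(1-\tfrac1k\big)\phi(2a)-2\phi(a)\Big]-\phi(a)^2. \tag{8}$$

**Lemma 3.7 (stars).** *The number $n_+(\mathbf S_k(a))$ does not depend on $a>0$, and it equals $\kappa$ for all large $k$. Moreover, $n_+(\mathbf H(0,a))=\kappa\le2$ for every $a>0$.*

*Proof.* Let $s_k$ be the value of $n_+(\mathbf M)$ on stars with $k$ edges. A one-edge branch of weight $a$ has $\mathbf R=\phi(2a)>0$. Equal weights thus give

$$s_k=n_+(\mathbf S_k(a))\le n_+(\mathbf H(0,a))\le\min(\kappa,2),$$

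and $s_k$ is nondecreasing. Now take $k$ edges of each of the weights $b_1,\dots,b_m>0$. As $k\to\infty$, Eq. 7 tends to $\mathbf H(0,b_1,\dots,b_m)$. Hence $\sup_ks_k\ge\kappa$. ∎

A *broom* is a branch consisting of the pivot, its neighbor $z$, and at least one further leaf attached to $z$. Put $a=d_z$, $b_u=\mathrm{dist}(u,z)$ and $g_s(x)=f(x+s)-f(x)$. Then

$$\mathbf R_{\mathcal S}=\big[g_{2a}(b_u+b_v)\big]+\mathrm{diag}\big(\phi(2b_u)\big). \tag{9}$$

Brooms separate the first three types from the exceptional ones.

**Lemma 3.8 (definite brooms).** *If $\mathbf R_{\mathcal S}\succ0$ for every broom, then a nonzero multiple of $f$ has type I, II or III.*

**Lemma 3.9 (an indefinite broom).** *If $\mathbf R_{\mathcal S}$ has a negative eigenvalue for some broom, then $f$ is a positive multiple of $\mu e^{\lambda x}+\lambda e^{-\mu x}$ for some $\lambda,\mu>0$.*

The proofs are in Appendices A.2 and A.3. Since every $\mathbf R_{\mathcal S}$ is nonsingular, one of the two lemmas applies. Together with Sec. 3.2, this proves Theorem 3.2.

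## 4 Applications

### 4.1 Undoing integration in polylog-linear time

We count real arithmetic operations and evaluations of $\exp$. Implicit constants depend on $f$.

**Theorem 4.1 (fast inversion).** *Let $f$ be lossless, and suppose that $\mathcal T$ and $\mathbf Y=\mathbf M\mathbf X$ are given.*

1. *For types IV and V, $\mathbf X$ can be computed exactly in $O(N)$ operations.*
2. *For types I–III, let the weights lie in $[1/W,W]$ and let $0<\epsilon<1$. Then $\|\mathbf M^{-1}\|_2=O(NW)$, and a field $\widetilde{\mathbf X}$ with $\|\widetilde{\mathbf X}-\mathbf X\|_2\le\epsilon\|\mathbf X\|_2$ can be computed in $O(N\log^8(NW/\epsilon))$ operations. The algorithm uses $O(\log^2(NW/\epsilon))$ precomputed numbers that depend only on $f,N,W,\epsilon$.*

The proof is in Appendix A.4. The classification is what makes standard exponential-sum and sparse elimination techniques applicable to every lossless function.

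### 4.2 The functions used with FTFIs

Theorem 3.2 settles the following families from Choromanski et al. (2024). We use that types I and II are $O(x)$ at infinity, while types III–V are asymptotic to a multiple of some $e^{\lambda x}$ with $\lambda>0$.

**Polynomials:** Only the nonzero multiples of $x+c$ with $c\ge0$ are lossless.

**Rational functions:** Only types I and II can occur. Both have $f'(0)\ne0$, so $1/(1+\lambda x^2)$ is not lossless for any $\lambda>0$.

**Exponentiated quadratics:** The function $\exp(ux^2+vx+w)$ is lossless exactly when $u=0$ and $v\ne0$. For $u>0$ it grows too fast. For $u<0$ it tends to zero and would need to have type I, but such functions decay at most exponentially.

**Functions $e^{\lambda x}/(x+c)$ with $c>0$:** These are lossless exactly when $\lambda\le0$, in which case they have type I.

### 4.3 Interpolation from a subset of the vertices

When only some vertices are observed, interpolation requires a principal submatrix to be invertible.

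**Corollary 4.2.** *For continuous $f$, all principal submatrices of order at least two of all matrices $\mathbf M_f^{\mathcal T}$ are nonsingular if and only if a nonzero multiple of $f$ has type I, II or III.*

*Proof.* The arguments for types I–III in Sec. 3.2 apply to principal submatrices. By Theorem 3.2, it remains to exclude types IV and V. Consider the four leaves of the star with weights $1,1,1,b$. At $b=1$ their matrix has $n_+=1$, since $f(2)>f(0)>0$. As $b\to0$, it tends to the matrix of the three-leaf star, which has $n_+=2$. It is singular in between. ∎

## 5 Conclusion

We classified the continuous functions for which tree-field integration is invertible on all weighted trees, and showed that each admits fast inversion. Three of the five types are explained by definiteness on a hyperplane. The other two consist of sums of two exponentials whose inertia records the shape of the tree. Their range ends at a threshold set by $2\sqrt2$, the spectral radius of the infinite cubic tree.

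## References

- E. Anderes, J. Møller, J. G. Rasmussen. Isotropic covariance functions on graphs and their edges. *Ann. Statist.*, 2020.
- M. Baker, J. Huh, M. Kummer, O. Lorscheid. Lorentzian polynomials and matroids over triangular hyperfields 2: Analytic aspects. arXiv:2607.15375, 2026.
- R. B. Bapat, S. J. Kirkland, M. Neumann. On distance matrices and Laplacians. *Linear Algebra Appl.*, 2005.
- R. B. Bapat, A. K. Lal, S. Pati. A $q$-analogue of the distance matrix of a tree. *Linear Algebra Appl.*, 2006.
- R. B. Bapat, S. Sivasubramanian. Squared distance matrix of a tree: inverse and inertia. *Linear Algebra Appl.*, 2016.
- A. Belton, D. Guillot, A. Khare, M. Putinar. Distance preservers for Lobachevsky space. arXiv:2608.22568, 2026.
- G. Beylkin, L. Monzón. Approximation by exponential sums revisited. *Appl. Comput. Harmon. Anal.*, 2010.
- M. Burger, A. Iozzi, N. Monod. Equivariant embeddings of trees into hyperbolic spaces. *Int. Math. Res. Not.*, 2005.
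- K. Choromanski et al. From block-Toeplitz matrices to differential equations on graphs: towards a general theory for scalable masked Transformers. *ICML*, 2022.
- K. Choromanski, A. Sehanobish, S. Basu Roy Chowdhury, H. Lin, A. Dubey, T. Sarlos, S. Chaturvedi. Fast tree-field integrators: from low displacement rank to topological Transformers. *NeurIPS*, 2024. arXiv:2406.15881.
- P. N. Choudhury, A. Khare. Distance matrices of a tree: two more invariants, and in a unified framework. arXiv:1903.11566, 2019.
- F. V. Fomin, D. Lokshtanov, M. Pilipczuk, S. Saurabh, M. Wrochna. Fully polynomial-time parameterized computations for graphs and matrices of low treewidth. *ACM Trans. Algorithms*, 2018.
- R. L. Graham, H. O. Pollak. On the addressing problem for loop switching. *Bell Syst. Tech. J.*, 1971.
- C. A. Micchelli. Interpolation of scattered data: distance matrices and conditionally positive definite functions. *Constr. Approx.*, 1986.
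- M. Roy, S. Samal, I. Zelich, K. Choromanski. Structure-adaptive tree field integrators. arXiv:2609.34025, 2026.
- I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.
- D. V. Widder. Necessary and sufficient conditions for the representation of a function by a doubly infinite Laplace integral. *Bull. Amer. Math. Soc.*, 1934.
- W. Yan, Y.-N. Yeh. The determinants of $q$-distance matrices of trees and two quantities relating to permutations. *Adv. Appl. Math.*, 2007.

## A Theoretical results

### A.1 Proof of Lemma 3.4

We have $B>0$ because $z/\sinh z$ decreases. Together with Eq. 6, this gives $0<B<A<\mu-\lambda$, so $0<G<6(\mu-\lambda)$. As $a\to\infty$,

$$A=\mu-\lambda+O(e^{-2\lambda a}),\qquad B\sim2\lambda e^{-\lambda a}.$$

Thus $G$ approaches $3(\mu-\lambda)$ from above. Since $G(0+)=0$, it attains its maximum at some $a_0>0$, and the bounds on $G_*$ follow.

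Define

$$\alpha=A(a_0)+\sqrt2B(a_0),\qquad\beta=A(a_0)+B(a_0)/\sqrt2,\qquad\Psi=(\alpha-A)(\beta-A)-B^2.$$

Then $\alpha+2\beta=G_*$ and $\Psi(a_0)=0$. Also $\Psi'(a_0)=-B(a_0)G'(a_0)/\sqrt2=0$.

We claim that $\Psi\ge0$. Direct expansion gives

$$A^2-B^2=\lambda^2+\mu^2-2\lambda\mu\,\frac{\cosh\lambda a\cosh\mu a-1}{\sinh\lambda a\sinh\mu a}.$$

Therefore $\Phi(a)=\Psi(a)\sinh\lambda a\sinh\mu a$ is a real linear combination of the five functions $1$, $e^{\pm(\mu-\lambda)a}$, $e^{\pm(\mu+\lambda)a}$. Since $\Psi(0+)=\alpha\beta>0$, the function $\Phi$ is not identically zero and has a double zero at $0$.

By Rolle's theorem, a nonzero combination of five real exponentials has at most four real zeros, counted with multiplicity. So $a_0$ is exactly a double zero, and $\Phi$ has no other positive zero. This proves the claim.

Now $(\alpha-A)(\beta-A)\ge B^2>0$, so $A$ never equals $\beta$. As $A(0+)=0$, we get $A<\beta$ everywhere. The difference of the two matrices in the lemma has positive diagonal and determinant $\Psi\ge0$. ∎

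### A.2 Proof of Lemma 3.8

We use the following theorem (Widder, 1934). *If $g$ is continuous on $(0,\infty)$ and $[g(b_i+b_j)]\succeq0$ for all finite lists of positive numbers, then $g(x)=\int_{\mathbb R}e^{tx}\,d\nu(t)$ for a unique measure $\nu\ge0$.*

**An integral representation:** Take a broom with $2a=s$ and with $k$ leaves at each distance $b_i$ from $z$. Evaluate Eq. 9 on the field that is $0$ at $z$ and $x_i/k$ on the $i$-th group of leaves. Letting $k\to\infty$ gives $[g_s(b_i+b_j)]\succeq0$. So $g_s$ has a representing measure $\nu_s$ for every $s>0$.

The identity $g_{s+s'}(x)=g_s(x)+g_{s'}(x+s)$ gives $\nu_{s+s'}=\nu_s+e^{ts}\nu_{s'}$. Exchanging $s$ and $s'$ yields

$$(e^{ts}-1)\nu_{s'}=(e^{ts'}-1)\nu_s.$$

Moreover, $s\mapsto\nu_s(\{0\})$ is additive and nonnegative, hence linear. Thus $\nu_s=\frac{e^{ts}-1}{t}\sigma$ for a single measure $\sigma\ge0$. Equivalently, $f(x+s)-f(x)=\int_x^{x+s}\!\int e^{ty}\,d\sigma(t)\,dy$. By continuity of $f$ at $0$ and monotone convergence,

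$$\phi(x)=\int_{\mathbb R}\frac{e^{tx}-1}{t}\,d\sigma(t). \tag{10}$$

Since $\sigma\ne0$, the ratio $\phi(x)/x$ is bounded away from zero on $(0,1]$.

**The bound $\kappa\le1$:** Fix $k\ge2$ with $n_+(\mathbf S_k(a))=\kappa$ for all $a$. If $\kappa=2$, then $c>0$ and $\det\mathbf S_k(a)>0$. Eq. 8 then gives

$$\frac{\phi(a)}a<\Big(1-\frac1k\Big)\frac{\phi(2a)}{2a}\qquad\text{for all }a>0.$$

Iterating forces $2^n\phi(2^{-n})\to0$, a contradiction.

**The case $\sigma((0,\infty))=0$:** Here $\phi$ is a non-constant Bernstein function. If $c\ge0$, then $f$ has type II.

Suppose $c<0$. Concavity gives $\phi(2a)\le2\phi(a)$, so for small $a$,

$$\det\mathbf S_k(a)\ge2|c|\phi(a)/k-\phi(a)^2>0.$$

Hence $\mathbf S_k(a)\prec0$ and $\kappa=0$. In particular $f\le0$. Letting $x\to\infty$ in Eq. 10 shows that $\sigma(\{0\})=0$ and $\int d\sigma/|t|\le|c|$. Therefore

$$-f(x)=\Big(|c|-\int\frac{d\sigma(t)}{|t|}\Big)+\int e^{-|t|x}\,\frac{d\sigma(t)}{|t|} \tag{11}$$

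has type I.

**The case $\sigma((0,\infty))>0$:** Now $f$ is unbounded, so $c\ge0$. For a real polynomial $P(z)=\sum_jx_jz^j$ with $P(1)=0$, Eq. 10 gives

$$\sum_{i,j}x_ix_jf(i+j)=\int_{t\ne0}P(e^t)^2\,\frac{d\sigma(t)}t .$$

Take $P(z)=z^n(z-1)(\xi_0+\xi_1z)$, and regard the result as a quadratic form in $(\xi_0,\xi_1)$. By dominated convergence, the contribution of $t<0$ tends to zero as $n\to\infty$. The contribution of $t>0$ is at least its value at $n=0$. That form is positive definite unless the restriction of $\sigma$ to $(0,\infty)$ is a single atom.

Since $\kappa\le1$, the restriction is a single atom, located at some $\lambda>0$. After scaling $f$ by a positive constant,

$$f(x)=e^{\lambda x}-h(x),$$

where $h(0)-h$ is a Bernstein function. In particular $h(x)=O(x)$ at infinity.

For $x,a>0$, the matrix $\mathbf H(x/2,x/2+a)$ has positive diagonal and at most one positive eigenvalue. Hence $f(x)f(x+2a)\le f(x+a)^2$. Divide by $e^{2\lambda a}$ and let $a\to\infty$ to obtain $f(x)\le e^{\lambda x}$, that is, $h\ge0$. As in Eq. 11, $h$ is completely monotone. Finally $h(0)=1-f(0)\le1$, so $f$ has type III. ∎

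### A.3 Proof of Lemma 3.9

Fix a broom shape for which $\mathbf R$ has a negative eigenvalue. It has one for every choice of weights.

**Step 1: $\det\mathbf H(0,a,b)=0$ for all $0<a<b$.** Weight the broom so that $z$ is at distance $a$ from the pivot and the leaves beyond $z$ are at distance $b$. Consider fields supported on those leaves with sum zero. They are annihilated by $[f(d_u+d_v)]$, and by Eq. 9 they are eigenvectors of $\mathbf R$ with eigenvalue $\phi(2b-2a)>0$. They split off in Lemma 3.6 and contribute nothing to $n_+(\mathbf M)$.

The complementary fields are described by the value $x_1$ at $z$ and the sum $x_2$ over the leaves. On them, $\mathbf R$ is a binary form $R(x_1,x_2)$ with $R(1,0)=\phi(2a)>0$. It thus has one positive and one negative eigenvalue.

Suppose that $\mathbf H=\mathbf H(0,a,b)$ is nonsingular. Glue $k$ copies of this broom and $2l$ single edges at the pivot. The blocks of Lemma 3.6 other than Eq. 7 contribute exactly $k-1$ positive eigenvalues. We weight the single edges in two ways, and write $x_0$ for the value at the pivot.

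*First, give all $2l$ edges weight $a$.* The remaining part of Eq. 7 is

$$\xi^\top\mathbf H\xi-\frac1kR(x_1,x_2)-\frac{\phi(2a)}{2l}y^2,\qquad\xi=(x_0,\,x_1+y,\,x_2).$$

Use the coordinates $\xi$ and $\eta=y/\sqrt k$. As $k\to\infty$, the first two terms converge to the nonsingular form $\xi^\top\mathbf H\xi-\phi(2a)\eta^2$. The third term is nonpositive. So we can fix $k$ such that, for every $l$,

$$n_+(\mathbf M)\le k-1+n_+(\mathbf H).$$

*Second, give $l$ edges weight $a$ and $l$ edges weight $b$.* As $l\to\infty$, the remaining part of Eq. 7 converges to

$$\xi^\top\mathbf H\xi-\frac1kR(x_1,x_2),\qquad\xi=(x_0,\,x_1+y_1,\,x_2+y_2).$$

Here $\xi,x_1,x_2$ are independent coordinates. So for large $l$,

$$n_+(\mathbf M)\ge k+n_+(\mathbf H).$$

The two trees have the same shape, a contradiction.

**Step 2: a differential equation.** We show that there is a function $\psi$ such that every translate $f(a+\cdot)$, viewed on $(0,\infty)$, lies in the span of $f$ and $\psi$.

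If $c=0$, expanding the determinant in Step 1 gives

$$f(a+b)=f(a)\psi(b)+\psi(a)f(b),\qquad \psi(a)=\frac{f(2a)}{2f(a)}.$$

If $c\ne0$, put $K(a,b)=f(a+b)-f(a)f(b)/c$. Step 1 says that $K(a,b)^2=K(a,a)K(b,b)$. By Schur complementation,

$$n_+(\mathbf H(0,b_1,\dots,b_m))=\mathbb 1[c>0]+n_+([K(b_i,b_j)]).$$

Lemma 3.7 therefore leaves two possibilities.

- $K(a,a)>0$ for all $a>0$. Then $K$ has no zero on the connected set $(0,\infty)^2$, so $K(a,b)=\sqrt{K(a,a)}\sqrt{K(b,b)}$.
- $K$ is negative semidefinite. Then $-K$ is the Gram kernel of pairwise parallel vectors, so $K(a,b)=-\psi(a)\psi(b)$.

In all cases the translates span a space of dimension at most two. We conclude by the classical argument for Levi-Civita functional equations. Translations act on this space as a continuous matrix semigroup, which has the form $e^{a\mathbf Z}$. By the Cayley–Hamilton theorem,

$$f''+\theta_1f'+\theta_0f=0$$

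for real constants $\theta_0,\theta_1$. In particular, $f$ extends smoothly through $0$.

**Step 3: the initial conditions.** We have $f'(0)\ge0$ because $\phi>0$. Multiply the weights of the broom by $\delta\to0$. By Eq. 9,

$$\mathbf R/\delta\to2f'(0)\big(a\mathbf 1\mathbf 1^\top+\mathrm{diag}(b_u)\big).$$

The matrix in parentheses is positive definite, since $b_u$ vanishes only at $z$. But $\mathbf R$ always has a negative eigenvalue, so $f'(0)=0$.

Next, $f''(0)=-\theta_0c$. If this were zero, uniqueness for the differential equation would give $f\equiv c$. As $\phi>0$, we obtain $\theta_0c<0$.

Suppose $c<0$, so that $\theta_0>0$. If $\theta_1<0$, then $f$ is unbounded, which is impossible for $c<0$. If $\theta_1=0$, then $f$ is periodic, contradicting $\phi>0$. If $\theta_1>0$, then $f$ tends to zero, so $\mathbf S_3(a)\to\mathrm{diag}(c,c/3)\prec0$ as $a\to\infty$. For small $a$, however, Eq. 8 gives

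$$\det\mathbf S_3(a)=\tfrac13cf''(0)a^2+o(a^2)<0.$$

This contradicts Lemma 3.7.

Hence $c>0$ and $\theta_0<0$. The characteristic roots are then real, of the form $\lambda>0>-\mu$. The condition $f'(0)=0$ gives $f(x)=\frac{c}{\lambda+\mu}(\mu e^{\lambda x}+\lambda e^{-\mu x})$. ∎

### A.4 Proof of Theorem 4.1

**Types IV and V:** We may assume $N\ge3$. By Eq. 4, $\mathbf X=2\mathbf E_{-\mu}^{-1}\mathbf Q^{-1}\mathbf E_\lambda^{-1}\mathbf Y$. The matrices $\mathbf E_t^{-1}$ and $\mathbf Q$ are supported on the diagonal and the edges of the tree. The proof of Lemma 3.5 splits the vertices into two sets, on which $\mathbf Q$ is positive and negative definite respectively. So every principal submatrix of $\mathbf Q$ is nonsingular. Eliminating leaves one at a time therefore meets no zero pivot, creates no new entries, and takes $O(N)$ operations.

**Conditioning for types I–III:** Bound the row sums in Eq. 3 using $\coth z\le1+1/z$. This gives $\|\mathbf E_t^{-1}\|_2\le N(1+W/|t|)$. Put $L=NW$. Every eigenvalue of $\mathbf E_t$ then has modulus at least $\frac1L\cdot\frac{|t|}{1+|t|}$.

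- For type I, $\mathbf M\succeq\frac1L\int\frac t{1+t}\,d\rho(t)\;\mathbf I$.
- For type II, $-\mathbf M\succeq\frac1L\int\frac{d\sigma(t)}{1+t}\;\mathbf I$ on $\mathbf 1^\perp$, where $t=0$ is covered by taking a limit.
- For type III, $\mathbf M\preceq\mathbf E_\lambda$, so the second largest eigenvalue is at most $-\frac1L\cdot\frac\lambda{1+\lambda}$.

For types II and III, restricting to one edge shows that the largest eigenvalue is at least $f(1/W)=\Omega(1/W)$. In every case $\|\mathbf M^{-1}\|_2=O(L)$.

**Approximation by exponentials:** This step is standard; see Beylkin and Monzón (2010) for related constructions. Apart from a constant and possibly the term $e^{\lambda x}$, the function $f$ equals $\pm\int\frac{1-e^{-tx}}t\,d\sigma(t)$ with $\int\frac{d\sigma}{1+t}<\infty$. All distances lie in $\{0\}\cup[1/W,L]$, and we measure errors on this set.

Let $0<\delta<1/e$ and $t_-=\delta/L^2$. Let $t_+$ be the least number of the form $2^jt_-$ that is at least $W\log(1/\delta)$. We make three modifications.

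1. Move the mass of $\sigma$ below $t_-$ to $t_-$. The error is $O(\delta)$, since the $t$-derivative of the integrand has modulus at most $x^2/2$. The measure $\tau=\sigma/t$ now has total mass $O(1/t_-)$.
2. Move the mass of $\tau$ above $t_+$, which is $O(1)$, to $t_+$. The error is again $O(\delta)$.
3. On each dyadic interval $[s,2s]$ between $t_-$ and $t_+$, interpolate $t\mapsto e^{-tx}$ at $n$ Chebyshev nodes. The pointwise error is at most $2(s/4)^nx^ne^{-sx}/n!\le2\cdot4^{-n}$. Taking $n=O(\log(L/\delta))$ makes the integrated error $O(\delta)$.

Finally, replace the constant term by the same multiple of $e^{-\eta x}$, for a sufficiently small $\eta>0$. We obtain

$$\tilde f(x)=\sum_{i=1}^qc_ie^{t_ix},\qquad t_i\ne0,\qquad q=O(\log^2(L/\delta)),$$

within $O(\delta)$ of $f$. Let $\widetilde{\mathbf M}$ be its matrix. Choosing $\delta$ to be a small constant multiple of $\epsilon/(NL)$ gives $\|\mathbf M^{-1}\|_2\|\widetilde{\mathbf M}-\mathbf M\|_2\le\epsilon/2$. Hence $\widetilde{\mathbf M}$ is nonsingular, and $\widetilde{\mathbf X}=\widetilde{\mathbf M}^{-1}\mathbf Y$ has the required accuracy.

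**Solving the system:** The field $\widetilde{\mathbf X}$ is part of the unique solution of

$$\mathbf E_{t_i}^{-1}\mathbf Z_i=\widetilde{\mathbf X}\quad(i=1,\dots,q),\qquad\sum_ic_i\mathbf Z_i=\mathbf Y.$$

There are $q+1$ equations and $q+1$ unknowns per vertex. By Eq. 3, each equation involves only its own vertex and the neighbors of that vertex. One bag for each vertex and each edge of $\mathcal T$ therefore gives a tree decomposition of width $O(q)$ of the bipartite graph of equations and unknowns.

Given such a decomposition of width $k$, a linear system of order $n$ can be solved in $O(k^3n)$ field operations (Fomin et al., 2018). The total cost is $O(q^4N)$. ∎

## B Limitations

The classification assumes that $f$ is continuous, including at $0$, and it quantifies over all positive weights. It does not cover kernels with an added diagonal term, and a function outside the list may still be invertible on a particular tree. For types I–III, inversion is approximate and the logarithmic exponent is not optimized. The running times count real operations and exclude the precomputation of the exponential sum. We report no experiments.
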